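# DISTRIBUTION-FREE INFERENCE FROM ANNOTATED POSITIVE DATA WITH $k$ NEGATIVE DATA

Claude

*Autonomous unpublished manuscript*

### Abstract

We study how the number of negative data limits distribution-free inference from random examples. Any finite number of positive data is allowed, and each datum may carry an annotation from a finite alphabet, chosen as an arbitrary function of that datum and the target. For halfplanes we show that the best worst-case error with $k$ negative data is exactly $k^k/(k+1)^{k+1}$, with or without annotations. Thus the number of negative data gives a strict hierarchy. For classes defined by one regular smooth inequality on compact manifolds we prove a dichotomy. If a certain curvature vanishes, plain positive data suffice. If it has rank $\rho\ge1$ somewhere, a small error $\varepsilon$ requires $\Omega(\rho/\varepsilon)$ negative data under every annotation. Finally, for curved polynomial classes on a grid of mesh $1/M$, inference from a bounded number of positive data alone needs annotations of $\Theta(\log\log M)$ bits.

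### 1. Preliminaries

Shinohara [18] ends with two questions. Does one negative datum add power to positive data? Does the number of negative data give a hierarchy? For identification in the limit of languages other than $\Sigma^*$, one arbitrary negative datum adds nothing: the least string not yet presented converges to a non-member, so the machine can supply the datum itself. Carefully chosen negative data have been studied in [2, 16]. We take up the two questions for random data, in the model with separate sources of positive and negative examples [14, 19].

A traditional substitute for negative data is to annotate the positive data, for instance with derivation structure [17]. Charikar, Kleinberg and Pabbaraju [5] recently showed that one bit per string makes every countable class of infinite languages identifiable in the limit. A convincing answer to the two questions should therefore allow annotations.

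DEFINITION 1. A *class* is a family $\mathcal L=(L_y)_{y\in Y}$ of subsets of a set $X$. An *annotation with $K$ symbols* is any function $\chi:X\times Y\to[K]$, where $[K]=\{1,\dots,K\}$.

DEFINITION 2. Let $D^+$ and $D^-$ be finitely supported distributions on $L_y$ and on $X-L_y$. An *inference machine* receives $m$ independent data from $D^+$ and $k$ from $D^-$. Each datum $x$ comes with its sign and with $\chi(x,y)$. The machine outputs a set $S\subset X$, whose *error* is
$$D^+(X-S)+D^-(S).$$
The *risk* is the supremum of the expected error over $y$, $D^+$ and $D^-$. The machine may be randomized and need not be effective.

DEFINITION 3. $e_k(\mathcal L)$ is the infimum of the risk over all finite $K$, all annotations, all finite $m$, and all machines using $k$ negative data.

The output $S=\emptyset$ has error 1. So $e_k=1$ means that nothing can be guaranteed beyond the trivial.

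Without annotations, the obstruction to inference from positive data is well known [3, 10, 15]. It is the presence of large *crowns*, that is, of $x_1,\dots,x_N$ and $y_1,\dots,y_N$ such that $x_j\in L_{y_i}$ exactly when $i\ne j$. Relations without large crowns are the semi-equations of Chernikov and Mennen [6].

Annotations can destroy this obstruction. The complements of the singletons in an infinite linear order form arbitrarily large crowns. Yet one bit, telling on which side of the missing point a datum lies, gives risk at most $2/(m+1)$ with no negative data. The usual lower bounds therefore say nothing about $e_k$.

Section 2 proves our main tool: for halfplanes, large crowns survive every finite annotation. Section 3 computes $e_k$ for halfplanes, Section 4 classifies smooth classes, and Section 5 treats finite grids. We are not aware of earlier bounds of these kinds for arbitrary annotations.

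### 2. Crowns of One Color

A *point* is $p=(a,b)\in\mathbb R^2$ and a *line* is $\ell=(c,d)\in\mathbb R^2$. We put
$$f(p,\ell)=b+d+ac .$$
The coordinates of another point $x$ and another line $y$ are written $(a_x,b_x)$ and $(c_y,d_y)$. Expansion gives
$$f(x,y)=f(x,\ell)+f(p,y)-f(p,\ell)-(a_x-a)(c-c_y). \tag{1}$$

A pair $(p,\ell)$ has *level* $u$ if $2^{-u}<f(p,\ell)\le2^{1-u}$. Let $Q_n$ be the set of pairs with $a,b,c\in[0,1]$ and level in $[n]$. These pairs have $d\in[-2,1]$. Let $\mu$ be the measure on $\mathbb R^4$ with density $2^u$ on the pairs of level $u$. Then $\mu(Q_n)=n$. Lebesgue measure on the real line is written $|\cdot|$.

DEFINITION 4. An *$(N,n)$-crown* in $E\subset Q_n$ consists of points $x_0,\dots,x_N$ and lines $y_0,\dots,y_N$ such that

- 1) $(x_0,y_0)\in E$, and $(x_j,y_i)\in E$ whenever $i\ne j$, and
- 2) $f(x_i,y_i)\le-2^{-n}$ for $i\ge1$.

The extra pair $(x_0,y_0)$ ensures that every point and line of the crown occurs in a pair of $E$.

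**THEOREM 1.** *Let $N\ge0$ and $n\ge1$. If a Borel set $E\subset Q_n$ contains no $(N,n)$-crown, then*
$$\mu(E)\le500\,n^{1-9^{-N}} .$$

The proof resembles dependent random choice [9]. We find a point $x$ and a line $y$ with $f(x,y)<0$ whose neighbors still span a dense part of $E$ at deeper levels. A change of coordinates then turns that part into a new instance of the problem.

**PROOF.** We use induction on $N$. For $N=0$ the set $E$ is empty. Assume the theorem for $N$, put $\gamma=9^{-N}$, and suppose that $E$ has no $(N+1,n)$-crown. Write
$$\mu(E)=120\,\delta n,\qquad T=\lceil6/\delta\rceil\le7/\delta,$$
where we may assume $\delta>0$. We must show $120\,\delta\le500\,n^{-\gamma/9}$.

If $\delta n<2T$, then $\delta^2<14/n$, and the bound follows. So let $\delta n\ge2T$.

*Step 1: removal of exceptional pairs.* For a line $\ell$ and a level $u$, let $G_u(\ell)$ be the set of $a\in[0,1]$ for which
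$$\bigl|\{b:((a,b),\ell)\in E\text{ has level }u\}\bigr|\ge\delta2^{-u}.$$
Call $u$ *good for* $(\ell,a)$ if $u>2T$, $a\in G_u(\ell)$, and
$$|G_u(\ell)\cap[a,a+R]|\ge\delta R\quad\text{for all }0<R\le1. \tag{2}$$

The members of $G_u(\ell)$ violating (2) have measure at most $6\delta$. Indeed, each lies in an open interval $I\subset[-1,2]$ with $|G_u(\ell)\cap I|<\delta|I|$. Any compact set of them is covered by finitely many such intervals, with no point covered more than twice.

Remove from $E$ each pair $(p,\ell)$ whose level $u$ is not good for $(\ell,a)$. Remove it also if fewer than $\delta n$ levels smaller than $u$ are good for $(\ell,a)$. The lines range over a region of area 3, so the $\mu$-measure removed is at most

- $2T\le\delta n$ for $u\le2T$,
- $3\delta n$ for $a\notin G_u(\ell)$,
- $18\delta n$ for violations of (2), and
- $3\lceil\delta n\rceil\le6\delta n$ for the first $\lceil\delta n\rceil$ good levels of each $(\ell,a)$.

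The total is at most $28\delta n$.

Exchanging points and lines, define $G_u(p)$ and the levels good for $(p,c)$ from the original set $E$, with $[c-R,c]$ in place of $[a,a+R]$. The corresponding removal also costs at most $28\delta n$. The remaining set $E^*$ has $\mu(E^*)\ge60\delta n$.

*Step 2: counting paths.* For integers $i,j$ with $2T<i,j\le n$, put
$$s=\min(i,j),\qquad h=\max(i,j),\qquad R=R_{ij}=T2^{-s/2}\le1 .$$
For a point $x$ and a line $y$, let $E_{ij}(x,y)$ be the set of $(p,\ell)\in E$ of level greater than $h$ such that

- $(x,\ell)\in E$ has level $i$, and $(p,y)\in E$ has level $j$, and
- both $a_x-a$ and $c-c_y$ lie in $[\delta R/2,R]$.

Consider
$$J=\sum_{i,j}\frac{2^{i+j}}{R_{ij}^2}\iint\mu\bigl(E_{ij}(x,y)\bigr)\,dx\,dy .$$

Fix $(p,\ell)\in E^*$, of level $u$. At least $\delta n$ levels $i<u$ are good for $(\ell,a)$, and at least $\delta n$ levels $j<u$ are good for $(p,c)$. For such $i$ and $j$, (2) gives
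$$|G_i(\ell)\cap[a+\delta R/2,\,a+R]|\ge\delta R/2 .$$
So the points $x$ meeting the above conditions have area at least $\delta^2R\,2^{-i}/2$. Likewise the lines $y$ have area at least $\delta^2R\,2^{-j}/2$. By Fubini's theorem,
$$J\ge\mu(E^*)(\delta n)^2\delta^4/4\ge15\,\delta^7n^3. \tag{3}$$

*Step 3: the pair $(x,y)$ is negative.* Suppose $(p,\ell)\in E_{ij}(x,y)$. We have $f(x,\ell)>f(p,\ell)$ and $\delta^2R^2/4\ge9\cdot2^{-s}$. Hence (1) gives
$$-R^2\le f(x,y)\le4\cdot2^{-s}-9\cdot2^{-s}<-2^{-n}.$$
Also $a_x,b_x,c_y\in[0,1]$. Therefore the pairs $(x,y)$ with nonempty $E_{ij}(x,y)$ have volume at most $R^2$. Moreover $E_{ij}(x,y)$ contains no $(N,n)$-crown, since adding $x$ and $y$ to one would give an $(N+1,n)$-crown in $E$.

*Step 4: change of coordinates.* We claim that
$$\mu\bigl(E_{ij}(x,y)\bigr)\le R^22^{-h}\cdot500\,n^{1-\gamma}. \tag{4}$$
The set is empty if $h=n$, so let $h<n$. The number $q=R^22^h=T^22^{h-s}$ is an integer. Put $w=R/q=2^{-h}/R$.

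First let $h=j$. Cut $[a_x-R,a_x]$ into $q$ intervals $[a_0,a_0+w]$. This cuts $E_{ij}(x,y)$ into $q$ pieces according to the value of $a$. On one piece put
$$a'=\frac{a-a_0}{w},\quad b'=2^hf(p,y)-1,\quad c'=\frac{c-c_y}{R},\quad d'=2^h\bigl(d-d_y+a_0(c-c_y)\bigr)+1 .$$

Next let $h=i>j$. Cut $[c_y,c_y+R]$ into $q$ intervals $[c_0-w,c_0]$, and on the corresponding piece put
$$a'=\frac{c_0-c}{w},\quad b'=2^hf(x,\ell)-1,\quad c'=\frac{a_x-a}{R},\quad d'=2^h\bigl(b-b_x+c_0(a-a_x)\bigr)+1 .$$

In both cases $a',b',c'\in[0,1]$ and
$$b'+d'+a'c'=2^hf(p,\ell).$$
So the piece is mapped into $Q_{n-h}$. The Jacobian is $2^{3h}$ and levels decrease by $h$, so $\mu$ is multiplied by $2^{2h}$.

In the first case the new point depends only on $p$ and the new line only on $\ell$. In the second case the roles are exchanged, and Definition 4 is symmetric under this exchange. An $(N,n-h)$-crown in the image would thus give an $(N,n)$-crown in $E_{ij}(x,y)$, contrary to Step 3. By the induction hypothesis each piece has measure at most $2^{-2h}\cdot500\,n^{1-\gamma}$. Summing over the $q$ pieces proves (4).

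*Step 5: conclusion.* By Step 3 and (4), each term of $J$ is at most
$$2^{i+j-h}R^2\cdot500\,n^{1-\gamma}=500\,T^2n^{1-\gamma}.$$
There are at most $n^2$ terms. Comparison with (3) yields $15\,\delta^9\le500\cdot49\,n^{-\gamma}$. Hence $\delta\le3n^{-\gamma/9}$, which suffices. $\square$

Let $\Gamma_n$ consist of the points in $[0,1]^2$ and the lines in $[0,1]\times[-2,1]$ whose coordinates are multiples of $2^{-n-3}$.

**COROLLARY 2.** *Let $n>(500K)^{9^N}$, and color the point–line pairs of $\Gamma_n$ with $K$ colors. Then $\Gamma_n$ contains points $x_1,\dots,x_N$ and lines $y_1,\dots,y_N$ such that*

- 1) *the pairs $(x_j,y_i)$ with $i\ne j$ have one color and satisfy $f(x_j,y_i)\ge2^{-n-1}$, and*
- 2) *$f(x_i,y_i)\le-2^{-n-1}$ for all $i$.*

**PROOF.** Round each coordinate to a nearest multiple of $2^{-n-3}$. This changes $f$ by at most $2^{-n-2}$. Give each pair in $Q_n$ the color of its rounding. Some color class has measure at least $n/K>500\,n^{1-9^{-N}}$. Apply Theorem 1 to it and round the resulting crown. $\square$

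### 3. Inference from Positive Data with $k$ Negative Data

We first turn Corollary 2 into a lower bound for any class that contains several independent copies of the plane.

DEFINITION 5. A class satisfies *Condition $C_r$* if, for all finite sets $A$ of rational points and $B$ of rational lines, there are maps
$$\xi:\{*\}\cup([r]\times A)\to X,\qquad\zeta:B^r\to Y$$
with the following properties for every $\lambda=(\ell_1,\dots,\ell_r)\in B^r$:

- 1) $\xi(*)\notin L_{\zeta(\lambda)}$, and
- 2) $\xi(s,p)$ belongs to $L_{\zeta(\lambda)}$ if $f(p,\ell_s)>0$, and does not belong to it if $f(p,\ell_s)<0$.

**LEMMA 3.** *If $\mathcal L$ satisfies Condition $C_r$, then $e_k(\mathcal L)\ge\tau(1-\tau/r)^k$ for every $\tau\in[0,1]$.*

**PROOF.** We begin with a product form of Corollary 2.

*Claim.* For all $r$, $K$ and $N\ge2$ there are finite sets $A$ and $B$ with the following property. For every $K$-coloring $\chi$ of $(\{*\}\cup([r]\times A))\times B^r$ there are $x_{s,j}\in A$ and $y_{s,j}\in B$, for $s\in[r]$ and $j\in[N]$, such that $f(x_{s,j},y_{s,i})$ is positive for $i\ne j$ and negative for $i=j$. Moreover, as $\lambda=(y_{1,i_1},\dots,y_{r,i_r})$ varies,

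- $\chi(*,\lambda)$ is constant, and
- $\chi((s,x_{s,j}),\lambda)$ depends only on $s$ and on whether $j=i_s$.

We use induction on $r$, the case $r=0$ being trivial. Take $A'$ and $B'$ for the parameters $r-1$, $K^3$ and $N$. Let $Z=\{*\}\cup([r-1]\times A')$. Color a point–line pair $(p,\ell)$ by the two tables
$$\bigl(\chi((r,p),(\lambda',\ell))\bigr)_{\lambda'}\quad\text{and}\quad\bigl(\chi(z,(\lambda',\ell))\bigr)_{z,\lambda'},$$
where $\lambda'\in(B')^{r-1}$ and $z\in Z$. The number $K'$ of possible colors is bounded in advance. Obtain $A$ and $B$ by adding to $A'$ and $B'$ a grid for which Corollary 2 gives crowns of size $K'N$ under $K'$ colors.

Keep $N$ indices of such a crown whose diagonal pairs have one color. They give the $x_{r,j}$ and $y_{r,j}$. For $\ell$ among these lines, the second table does not depend on $\ell$. The first table takes a value $t_0(\lambda')$ off the diagonal and a value $t_1(\lambda')$ on it.

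Now apply the induction hypothesis to the coloring
$$(z,\lambda')\mapsto\bigl(\chi(z,(\lambda',\ell)),\,t_0(\lambda'),\,t_1(\lambda')\bigr).$$
Taking $z=*$ shows that $t_0$ and $t_1$ are constant on the selected $\lambda'$. This proves the Claim.

The rest follows the usual hidden-point argument, as in [8]. Fix an annotation, a number $m$ and a machine. Apply the Claim to the annotation through $\xi$ and $\zeta$, and omit these two maps from the notation. Call $\{(s,x_{s,j}):j\in[N]\}$ the $s$-th *block*.

Choose $(i_1,\dots,i_r)$ uniformly from $[N]^r$, and let the target be $\lambda$. Let $D^+$ be uniform on the $r(N-1)$ positive members of the blocks. Let $D^-$ give mass $\tau/r$ to the negative member of each block and mass $1-\tau$ to $*$.

Modify the experiment by drawing the positive data uniformly from all $rN$ members of the blocks, each with the off-diagonal symbol of its block. The two experiments can be coupled so that they differ with probability at most $m/N$. So the expected error changes by at most $2m/N$.

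With probability $(1-\tau/r)^k$, no negative datum falls in block $s$. On this event, in the modified experiment, $i_s$ is uniform and independent of the input. If the output contains a fraction $\sigma$ of block $s$, that block contributes on average
$$\frac{1-\sigma}{r}+\frac{\tau\sigma}{r}\ge\frac\tau r$$
to the error. Summing over $s$, the risk is at least
$$\tau(1-\tau/r)^k-2m/N. \tag{5}$$
Since $N$ is arbitrary, the lemma follows. $\square$

Let $\mathcal H$ be the class of *halfplane languages*
$$\{x\in\{0,1\}^*:w_0|x|_0+w_1|x|_1+w_2>0\},\qquad w\in\mathbb Z^3,$$
where $|x|_\sigma$ counts the occurrences of $\sigma$ in $x$. The following theorem answers both questions of Section 1 affirmatively in our model.

**THEOREM 4.** *For every $k\ge0$,*
$$e_k(\mathcal H)=\frac{k^k}{(k+1)^{k+1}}\qquad(0^0=1).$$
*This value is approached by machines that ignore annotations. In particular $e_0=1$, $e_1=1/4$, $e_2=4/27$, and $e_{k+1}<e_k$ for all $k$.*

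**PROOF.** The stated value is the maximum of $\tau(1-\tau)^k$ on $[0,1]$.

The class satisfies Condition $C_1$. To see this, let $*$ be a point $(0,b)$ with $b$ so negative that $f<0$ for all lines of $B$. After a translation and a dilation, all the points have nonnegative integer coordinates $(u,v)$, and we represent them by the strings $0^u1^v$. Lemma 3 now gives the lower bound.

For the upper bound, identify a string $x$ with $(|x|_0,|x|_1)$. Let $P$ be the set of positive data. Let $V(x)$ be the set of $p\in P$ for which some linear function $g$ satisfies
$$g(x)<g(p)<g(p')\quad\text{for all }p'\in P-\{p\}.$$
Fix an integer $t$, and call $x$ *near* if $V(x)$ has at most $t$ members. The machine rejects $x$ in exactly two cases:

- (i) $x$ is not near;
- (ii) $V(x)$ meets $V(z)$ for some near negative datum $z$.

Let $p^*$ minimize the linear function of the target on $P$, with ties broken lexicographically. A small perturbation of that function shows that $p^*\in V(z)$ for every negative $z$. So if one negative datum is near, all negative strings are rejected. Otherwise only near ones can be accepted. Given $P$, let $\tau$ be the $D^-$-mass of the near strings. Then the expected value of $D^-(S)$ is at most $\tau(1-\tau)^k$.

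It remains to bound the rejected positive mass. For (i), draw $m+1$ positive data, let $P'$ be their set, and use a uniformly chosen one as the test point $x$. If $x$ occurs twice, then $V(x)$ is empty. Otherwise, for each $p\in V(x)$, an open halfplane cuts exactly $\{x,p\}$ from $P'$.

The segments spanned by pairs that can be cut off in this way do not cross. They form a planar graph with at most $3(m+1)$ edges, so at most $6(m+1)/t$ vertices have degree above $t$. Hence (i) has probability at most $6/t$.

For (ii), the sets $V(z)$ concerned contain at most $kt$ points $p$ in all. For each of them, the closed cone with apex $p$ generated by $P$ is a point, a ray or an angle smaller than $\pi$. Its complement is a union of at most three open halfplanes disjoint from $P$, and it contains every $x$ with $p\in V(x)$.

Let $\eta_m$ be the supremum, over all $D^+$, of the expected largest $D^+$-mass of an open halfplane disjoint from $P$. Empirical frequencies of halfplanes converge uniformly, at a rate independent of the distribution [20]. Thus $\eta_m\to0$.

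The risk is therefore at most
$$\max_\tau\tau(1-\tau)^k+6/t+3kt\,\eta_m .$$
Let $m\to\infty$ and then $t\to\infty$. $\square$

### 4. Classes Defined by a Smooth Inequality

We next ask which classes behave like halfplanes. Let $F(x,y)$ be a smooth function, and put
$$L_y=\{x:F(x,y)>0\}.$$

DEFINITION 6. A zero of $F$ is *regular* if $\nabla_xF$ and $\nabla_yF$ are both nonzero there. Its *curvature* is the bilinear form
$$(u,v)\mapsto\sum_{i,j}\frac{\partial^2F}{\partial x_i\partial y_j}u_iv_j,\qquad u\perp\nabla_xF,\quad v\perp\nabla_yF .$$

The rank of this form is unchanged by separate changes of coordinates in $x$ and in $y$, and by multiplying $F$ by a positive function. The same form governs idempotent Schur multipliers in the work of Parcet, de la Salle and Tablate [7]. They also show that its vanishing makes the relation locally a linear order, a fact we prove again below.

**LEMMA 5.** *Near a regular zero with curvature of rank $\rho\ge1$, there are smooth maps $\phi$ and $\psi$, defined near $0\in\mathbb R^\rho\times\mathbb R$, such that*
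$$F\bigl(\phi(\theta a,\theta^2b),\,\psi(\theta c,\theta^2d)\bigr)=\theta^2(b+d+a\cdot c)+O(\theta^3)$$
*as $\theta\to0$, uniformly for bounded $a,c\in\mathbb R^\rho$ and $b,d\in\mathbb R$.*

**PROOF.** Move the zero to $(0,0)$. Take $b=F(x,0)$ as the last coordinate of $x$, and $d=F(0,y)$ as the last coordinate of $y$. Then $F-b-d$ vanishes when $x=0$ and when $y=0$. So it is a bilinear form in $(x,y)$ up to terms of third order.

On the remaining coordinates this form is the curvature. After linear changes it equals $a\cdot c$ in $\rho$ coordinates on each side. Set the other remaining coordinates to zero. The bilinear terms containing $b$ or $d$ become $O(\theta^3)$. $\square$

**THEOREM 6.** *Let $X$ and $Y$ be compact smooth manifolds without boundary. Let $F$ be smooth on $X\times Y$, with all zeros regular. Let $\rho$ be the largest rank of the curvature at a zero, with $\rho=0$ if there is no zero.*

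- 1) *If $\rho=0$, there is a constant $C$ such that $m$ positive data, with no annotation and no negative data, give risk at most $C/(m+1)$.*
- 2) *If $\rho\ge1$, then $e_0(\mathcal L)=1$, and for every $k$,*
$$e_k(\mathcal L)\ge\frac1e\min\Bigl(1,\frac{\lceil\rho/2\rceil}{k+1}\Bigr).$$

**PROOF.** 1) We show that every pair has a neighborhood $U\times W$ on which the sets $L_y\cap U$, for $y\in W$, form a chain. This is clear where $F\ne0$.

Near a zero, the implicit function theorem gives coordinates $x=(x',t)$ in which $F$ is a positive multiple of $t-g(x',y)$, with $\nabla_yg\ne0$. Zero curvature says that every derivative of $\nabla_yg$ with respect to $x'$ is parallel to $\nabla_yg$. So the direction of $\nabla_yg$ does not depend on $x'$.

Take $s=g(0,y)$ as one coordinate of $y$. On a small box, $g$ then depends only on $(x',s)$ and increases with $s$. This gives the chain.

Cover $X\times Y$ by $C$ such neighborhoods. Let the machine output the intersection of all languages containing the positive data. It never accepts a negative point.

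Among $m+1$ positive data, suppose that $x_i$ is rejected when the other $m$ are given. Then some $L_{y_i}$ contains the others but not $x_i$. Two such pairs $(x_i,y_i)$ cannot lie in the same $U\times W$, by the chain property. So at most $C$ indices are rejected, and symmetry gives risk at most $C/(m+1)$.

2) Put $r=\lceil\rho/2\rceil$, so that $2r-1\le\rho$. We verify Condition $C_r$ for the function $b+d+a\cdot c$ on $\mathbb R^\rho\times\mathbb R$. Lemma 5 with small $\theta$ then transfers it to $F$, since only finitely many strict signs are involved.

Let $v_1,\dots,v_\rho$ be the unit vectors. Send the tuple of lines $((c_s,d_s))_{s\le r}$ to
$$\Bigl(c_1v_1+\sum_{s\ge2}\bigl(c_sv_{2s-2}+(d_s-d_1)v_{2s-1}\bigr),\ d_1\Bigr).$$
Send $(1,(a,b))$ to $(av_1,b)$. For $s\ge2$, send $(s,(a,b))$ to $(av_{2s-2}+v_{2s-1},b)$. In block $s$ the function then has the value $b+d_s+ac_s$, as required. Send $*$ to $(0,b)$ with $b$ sufficiently negative.

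Now apply Lemma 3 with $\tau=\min(1,r/(k+1))$. For $k=0$ this gives $e_0=1$. In general $\tau/r\le1/(k+1)$, so $(1-\tau/r)^k\ge1/e$. $\square$

Thus, among these classes, a finite annotation never makes negative data dispensable unless they were dispensable already. The proof of 2) is local and needs only one regular zero of rank $\rho$.

The order of the bound in 2) cannot be improved. Open hemispheres of $S^n$, given by $F=x\cdot y$ with $n\ge2$, have $\rho=n-1$ and VC dimension $n+1$. The algorithm of [11] has expected error at most $(n+1)/(k+1)$ after $k$ labeled examples from any distribution. Applied to $(D^++D^-)/2$, it gives $e_k\le2(n+1)/(k+1)$. Hence $e_k=\Theta(\min(1,n/(k+1)))$ for this class.

### 5. Annotations on a Finite Grid

If there are finitely many targets, a long annotation can simply name the target. How long must it be to replace negative data?

Let $F$ be a fixed polynomial with integer coefficients on a product of two unit cubes. Let $\mathcal L_M$ be the class obtained by restricting the coordinates of $x$ and $y$ to multiples of $1/M$, where $M\ge2$. Let $\kappa$ be the number of monomials in $x$ that occur in $F$.

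**THEOREM 7.** *Suppose that $F$ has an interior regular zero with nonzero curvature. Consider inference of $\mathcal L_M$ from $m$ positive data and no negative data.*

- 1) *Some annotation with $O(\log M)$ symbols admits risk at most $\kappa/(m+1)$ for every $m$.*
- 2) *For every $m\ge1$ and $0<\varepsilon<1$ there is $\beta>0$ such that, for all large $M$, every annotation with at most $(\log M)^\beta$ symbols forces risk at least $1-\varepsilon$.*

*Consequently, for each fixed $m\ge2\kappa$, the shortest annotation admitting risk below $1/2$ has $\Theta(\log\log M)$ bits.*

**PROOF.** 1) The positive values of $F$ on the grid lie between $M^{-\deg F}$ and a constant. Annotate a positive pair by
$$\bigl\lfloor\log F(x,y)/\log(1+1/\kappa)\bigr\rfloor,$$
and use one further symbol for all other pairs. This takes $O(\log M)$ symbols. The machine outputs the intersection of all $L_{y'}$ such that $y'$ is consistent with the annotated data. It never accepts a negative point.

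Write $F(x,y)=w(y)\cdot\varphi(x)$, where $\varphi(x)\in\mathbb R^\kappa$ lists the monomials. For $m+1$ positive data put
$$z_i=\varphi(x_i)/F(x_i,y),$$
so that $w(y)\cdot z_i=1$. Choose among the $z_i$ a basis of their span with largest absolute determinant, that is, a barycentric spanner [1]. By Cramer's rule every $z_i$ is a combination of at most $\kappa$ basis vectors with coefficients in $[-1,1]$.

Suppose that $y'$ is consistent with the data indexed by the basis. Then $|(w(y')-w(y))\cdot z|<1/\kappa$ for every basis vector $z$. Hence $|w(y')\cdot z_i-1|<1$, and so $F(x_i,y')>0$, for all $i$. Thus only a basis index can be rejected when the other $m$ data are given. By symmetry the risk is at most $\kappa/(m+1)$.

2) Put $N=\lceil2m/\varepsilon\rceil$ and $\beta=9^{-N}/2$. Let the annotation have $K\le(\log M)^\beta$ symbols, and put
$$n=(500K)^{9^N}+1=O\bigl(\sqrt{\log M}\bigr).$$

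Apply Lemma 5 with only one coordinate of $a$ and of $c$ nonzero. Take $\theta=c_12^{-n}$, where $c_1>0$ is a small constant depending on $F$. The lemma maps $\Gamma_n$ into the cubes. Every pair with $|f|\ge2^{-n-1}$ keeps its sign, and its image has $|F|\ge c_28^{-n}$ for a constant $c_2>0$.

Rounding to multiples of $1/M$ changes $F$ by $O(1/M)$. Since $8^n=o(M)$, these signs survive the rounding when $M$ is large. Pull the annotation back to $\Gamma_n$ and apply Corollary 2. We obtain a crown of size $N$ in $\mathcal L_M$ whose positive pairs all carry the same symbol.

The argument for (5), with $r=1$, $\tau=1$ and $k=0$, uses nothing more than such a crown. It gives risk at least $1-2m/N\ge1-\varepsilon$. $\square$

For example, $F=x_2+y_2+x_1y_1-1$ defines halfplanes. On the grid, naming the target takes $\Theta(\log M)$ bits per datum, while replacing negative data takes $\Theta(\log\log M)$ bits.

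Our annotations depend on the target and on one datum only. Information about two data at once can be much stronger, as the comparison queries of Kane, Lovett, Moran and Zhang [13] show for the active learning of halfplanes. We have not determined whether annotations of pairs, or of tuples of any fixed size, can replace negative data for halfspaces of every dimension. For models in which negative data are supplied in response to conjectures, see [4, 12].
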